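# Three-Term Minimax Rates for Nonparametric Regression under Huber's $\epsilon$-contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a dyadic grid of $n$ points with Gaussian noise of level $\sigma$, when each response is replaced with probability $\epsilon\in[1/n,\epsilon_0]$, $\epsilon_0<1/2$, by a draw from an arbitrary distribution. Results for very smooth classes suggest that outliers add only $\sigma\epsilon$ to the minimax error. We show that there is a third term, caused by small clusters of outliers that imitate the signal. We determine the minimax $\ell_q$ error on the grid, $1<q<\infty$, for Hölder, Sobolev, Nikolskii and total variation balls of any radius and dimension, with or without an amplitude bound. The bounds match up to constants, except under two critical relations among the indices, where they match up to a factor $\log n$. The third term can dominate when the expected number of outliers is one, and it can rule out consistent estimation. One estimator attains these rates in nearly linear time. It uses $\sigma$, $\epsilon$, $q$ and an upper bound on the smoothness, and adapts to all other parameters of the class. It computes robust local fits at several scales and deletes the *largest* differences between consecutive scales.

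## 1 Introduction

Let $N$ be a power of two and $n=N^d$. An unknown signal $\theta$ on the grid $\{1,\dots,N\}^d$ is observed through independent responses
$$y_i\sim(1-\epsilon)\,\mathcal N(\theta_i,\sigma^2)+\epsilon\,Q_i ,$$
where the $Q_i$ are arbitrary. As is usual in denoising, we measure error on the grid, by $\|v\|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$. For a class $\mathcal F$, let $R(\sigma,\epsilon)$ be the infimum of those $t$ for which some, possibly randomized, estimator has $\|\hat\theta-\theta\|_q\le t$ with probability at least $0.9$, for all $\theta\in\mathcal F$ and all $(Q_i)$.

Du, Wang, Balakrishnan, Ravikumar and Singh [12] proposed taking medians in small bins and passing them to an ordinary smoother. For Hölder classes of smoothness $\beta$, and for Sobolev classes with $(\beta-1)/d\ge1/p$, they state the $L_2$ rate $n^{-\beta/(2\beta+d)}+\epsilon$. They emphasize that the second term does not involve the radius $L$ of the class, which they read as a decoupling of the two kinds of noise. They also apply the method to total variation image denoising, which their theory does not cover.

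This raises two questions. Is the price of outliers always independent of the function class? And is there a cheap preprocessing step that loses nothing, however rough the signal or large its amplitude?

**Our contributions:** The first answer is no and the second, in the following sense, is yes. Consider a ball of radius $L$ with smoothness $\beta$ measured in $L_p$, and with amplitude at most $M\in(0,\infty]$. Put
$$s=\frac\beta d+\frac1q-\frac1p,\qquad k=\frac{\log n}{\log(1/\epsilon)} .$$
Call the indices *critical* if $s=0$ or $p(2\beta+d)=qd$. This never happens when $p\ge q$. For noncritical indices, $1<q<\infty$ and $1/n\le\epsilon\le\epsilon_0<1/2$, we prove
$$R(\sigma,\epsilon)\;\asymp\;R(\sigma,0)+\min\{\sigma\epsilon,M\}+R(0,\epsilon), \tag{1}$$
with constants free of $n,L,M,\sigma$ and $\epsilon$. So the two kinds of noise do decouple, but the outliers have a rate of their own. We compute all three terms. When $M=\infty$,
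$$R(0,\epsilon)\asymp\begin{cases}L\,n^{-\beta/d}\,\epsilon^{1/q-1/p},& p>q,\\ L\,(k/n)^{s},& p\le q,\ s>0,\\ L\,n^{-s},& s<0.\end{cases} \tag{2}$$
For $q=2$, $M=\infty$ and fixed $L,\sigma>0$, the two-term rate of [12] holds for all such $\epsilon$ if and only if
$$\frac1p\le\frac12+\frac{2\beta^2}{d(2\beta+d)} . \tag{3}$$

The upper bound comes from a preprocessing step whose guarantee holds for every signal (Theorem 1). Followed by wavelet thresholding, it attains (1) in time $n\,\mathrm{polylog}(n)$. It needs $\sigma$, $\epsilon$, $q$ and an upper bound on $\beta$, but not $\beta,p,L$ or $M$.

For critical indices our bounds differ by a factor $\log n$. Bounded images of bounded variation form a critical class for $q=2$. For them we still prove (1) exactly, with a second step that is not efficient. We do not treat $q=1$ or $q=\infty$.

### 1.1 Related work

The closest work is [12]. Before it, Brown, Cai and Zhou [3] and Cai and Zhou [5] combined bin medians with wavelet shrinkage for identically distributed heavy-tailed errors in one dimension. Robust multiscale transforms were introduced by Bruce et al. [4] and Donoho and Yu [11]. We borrow the idea of a pyramid of robust fits from them. The new ingredient is to trim each level by a count matched to the frequency of outlier clusters of that size.

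Gao [13] and Li and Neykov [17] treat random designs with contaminated covariates. The general theory in [17] assumes Bernstein-type or sub-Gaussian bounds on differences of functions in the class. These exclude the tall narrow spikes behind (2). Zhao and Wan [22] let the adversary choose the locations of the outliers, which gives a different problem. For linear models with contaminated responses see [7, 9]; the dependence on the dynamic range is a central concern of [7]. Uppal et al. [21] study contaminated density estimation over Besov classes, and Hohage and Werner [14] study a deterministic model of impulse noise. We know of no earlier result giving (1), (2) or (3).

The Gaussian term $R(\sigma,0)$ follows the classical pattern [10]; for total variation see [15, 20]. The logarithm in the middle line of (2) has an analogue in noiseless recovery from random points [16], where it comes from gaps in the design.

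### 1.2 Function Classes

For $0\le j\le\bar J:=\log_2N$, split the grid into dyadic cubes of side $2^j$, called *level-$j$ bins*. There are $n_j=n/K_j$ of them, each with $K_j=2^{jd}$ points. Fix an integer $\ell\ge1$ and let $\mathcal P$ be the polynomials of degree less than $\ell$ in each variable. Let $V_j$ be the space of vectors that agree with an element of $\mathcal P$ on each level-$j$ bin, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Write
$$A_j=L\,(K_j/n)^{\beta/d}.$$

We use only two properties of a smoothness class.

**Definition 1.** Let $\beta>0$, $1\le p\le\infty$ and $0<c_*\le1/2$. A set $\mathcal F\subset\mathbb R^n$ has *type* $(\beta,p,L,M)$ if the following hold.

- *Approximation.* Each $\theta\in\mathcal F$ has $\|\theta\|_\infty\le M$ and $\min_{v\in V_j}\|\theta-v\|_p\le A_j/c_*$ for all $j$.
- *Richness.* $\mathcal F$ contains the constant vectors with values between $0$ and $c_*M$. Each bin $B$ supports a vector $\varphi_B$ with $|\varphi_B|\le1$ and $\operatorname{avg}_B|\varphi_B|\ge c_*$. For $u\in(0,1]$, $\mathcal F$ contains $t\sum_{B\in\mathcal B}\varphi_B$ whenever $\mathcal B$ consists of at most $un_j$ level-$j$ bins and $0\le t\le c_*\min\{M,A_ju^{-1/p}\}$.

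Appendix A.7 verifies the definition for the following classes of functions $f$ on $[0,1]^d$.

(a) *Pixel averages* of functions with $|f|\le M$ that lie in a Sobolev ball $\|D^\beta f\|_{L_p}\le L$, a total variation ball ($\beta=p=1$), or a Nikolskii ball $\sup_h|h|^{-\beta}\|\Delta_h^\ell f\|_{L_p}\le L$. Here $\beta\le\ell$.

(b) *Point values* $f(i/N)$ for Hölder balls ($p=\infty$, $M=L$, $\beta<\ell$) and for Sobolev balls with $\beta p>d$ and $\beta\le\ell$. These include all the classes in the theorems of [12].

Throughout, $1<q<\infty$ and $\epsilon_0<1/2$ are fixed, and $n$ exceeds a constant. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,\ell,q,\epsilon_0,\beta,p,c_*$. Those used by the efficient estimator depend only on $d,\ell,q,\epsilon_0$.

## 2 Why Simpler Methods Fall Short

This section is motivation and is not used in the proofs.

**Example I: a single bin size.** A bin with $K$ points consists entirely of outliers with probability $\epsilon^K$. To exclude such bins we need $K\gtrsim k$ everywhere, and we then pay the approximation error of that scale everywhere. On a Hölder ball this is $L(k/n)^{\beta/d}$, which exceeds the first line of (2). An optimal method must use small bins at most places and large bins at a few, without knowing where the outliers are.

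**Example II: locating the outliers.** Suppose $\mathcal F$ contains every one-pixel spike of height $h$, and each $Q_i$ is the law $\mathcal N(h,\sigma^2)$. The data then contain about $\epsilon n$ false spikes, and a true one cannot be told apart from them. Every estimator errs by about $hn^{-1/q}$. For planar images of total variation at most $L$ we may take $h\asymp L\sqrt n$, so the $\ell_2$ error does not tend to zero.

## 3 The Trimmed Pyramid

Fix $\epsilon_0<a_1<a_2<1/2$, put $\alpha=2q+10$, and let $j_0\ge1$ be a large constant, specified in Appendix A.2. Bins of level $j_0$ are *base bins*. The method has three parts.

***Local fits.*** For a subset $A$ of a base bin $B$, let $P_Av\in\mathcal P$ be the least squares fit to $v$ on $A$. For $i\in B$ define
$$\mathcal M_B(v)(i)=\tfrac12\min_X\max_{X'}P_{B\setminus(X\cup X')}v(i)+\tfrac12\max_X\min_{X'}P_{B\setminus(X\cup X')}v(i),$$
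where $X,X'$ range over subsets of $B$ with at most $a_2|B|$ points. For $\ell=1$ this is a trimmed mean. Let $g_{j_0}$ equal $\mathcal M_B(y)$ on each base bin.

For $j>j_0$, let $g_j$ be a least quantile fit [19] on each level-$j$ bin. This is a polynomial $P\in\mathcal P$ minimizing the smallest $t$ such that $|y_i-P(i)|>t$ at no more than $a_2K_j$ points of the bin.

***Trimming.*** Put
$$u_0=\min\{1,200\epsilon\},\qquad u_j=\epsilon^{\alpha K_{j-j_0}}\quad(j\ge j_0).$$
The operator $\mathrm{Trim}_j$ sets a vector to zero on the $\lfloor u_jn_j\rfloor$ level-$j$ bins where its maximum modulus is largest.

***Thresholding.*** Let $\mathrm{soft}_\mu(x)=\mathrm{sign}(x)(|x|-\mu)_+$. Given a scale $\varsigma>0$, put $\mu_r=\kappa\varsigma\sqrt r$, where $\kappa$ is a large constant. For a vector $x$, let $\hat r$ be the least integer $r\ge1$ such that a fraction at least $e^{-r}$ of the coordinates have $|x_i|>\mu_r$. If there is none, let $\hat r=\infty$. Set $\mathrm{Thr}_\varsigma(x)=\mathrm{soft}_{\mu_{\hat r}}(x)$, and let $\mathrm{Thr}_0$ be the identity. This is a variant of false discovery rate thresholding [1].

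> **Algorithm 1** (trimmed pyramid).
> 1. Let $J$ be the first level $j\ge j_0$ with $u_jn_j<1$. Compute $g_{j_0},\dots,g_J$.
> 2. Output
> $$z=g_J+\sum_{j=j_0}^{J-1}\mathrm{Trim}_j(g_j-g_{j+1})+\mathrm{Trim}_0\big(\mathrm{Thr}_\sigma(y-g_{j_0})\big).$$

Let $\omega_j$ be the vector equal to $\operatorname{avg}_B|\theta-\Pi_j\theta|$ on each level-$j$ bin $B$. It records the local roughness of $\theta$. Let $\|v\|_{q,u}=\max_{|A|\le un}\|v1_A\|_q$.

**Theorem 1.** *Let $0<\epsilon\le\epsilon_0$ and $\sigma\ge0$. Algorithm 1 uses $n\,\mathrm{polylog}(n)$ arithmetic operations. For every $\theta\in\mathbb R^n$ and all $(Q_i)$, its output is $z=\theta+\zeta+e$, where:*

1. *$\zeta$ is centered, its restrictions to the base bins are independent, and $\mathbf E\exp(\sum_iv_i\zeta_i)\le\exp(C\sigma^2\sum_iv_i^2)$ for all $v$;*
2. *with probability at least $0.95$,*
$$\|e\|_q\lesssim\sigma\epsilon+\|\omega_{j_0}\|_{q,u_0}+\sum_{j=j_0}^{J-1}\|\omega_{j+1}\|_{q,u_j}+\inf_{t\ge1}\Big\{\|\omega_{j_0}\wedge\sigma\sqrt t\|_q+\sigma e^{-t}\Big\}. \tag{4}$$

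Roughness at level $j$ is charged on only a fraction $u_j$ of the grid, and $u_j$ decays doubly exponentially. The last term is the usual cost of thresholding at the finest scale.

**Remark 1.** If a denoiser $D$ is Lipschitz in $\|\cdot\|_q$, then $\|D(z)-\theta\|_q\le\|D(\theta+\zeta)-\theta\|_q+\mathrm{Lip}(D)\|e\|_q$. For $q=2$ this covers least squares with any convex penalty, including total variation denoising.

## 4 Post-processing and Upper Bounds

All our rates are built from one function. For $m\in[0,\infty]$ and $u\in(0,1]$, put
$$\Psi_j(m,u)=\begin{cases}\min\{mu^{1/q},\ A_ju^{1/q-1/p}\},&p\ge q,\\ \min\{mu^{1/q},\ m^{1-p/q}A_j^{p/q},\ A_jn_j^{1/p-1/q}\},&p<q.\end{cases}$$
By Lemma 4 below, it is the order of the largest norm of a sum of level-$j$ bumps that obeys the smoothness constraint, has height at most $m$, and covers a fraction at most $u\ge1/n_j$ of the grid.

Let $\sigma_j=\sigma/\sqrt{K_j}$ and $\lambda_j=\sigma_j\sqrt{\log(e+\sigma_j/A_j)}$. Call level $j$ *admissible* if $n_j\epsilon^{K_j}\ge1$, that is, if we expect some bin to consist entirely of outliers. Define
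$$\Gamma_j=\Psi_j(M\wedge\lambda_j,1),\qquad\Gamma=\max_{0\le j\le\bar J}\Gamma_j,\qquad S=\max_{j\text{ admissible}}\Psi_j(M,\epsilon^{K_j}).$$
The quantity $\Gamma$ measures what Gaussian noise can hide, and $S$ what outliers can hide.

### 4.1 Post-processing by wavelet thresholding

For each bin $B$ of level $j\ge1$, take an orthonormal basis of the vectors in $V_{j-1}$ that are supported on $B$ and orthogonal to $V_j$. These *level-$j$ wavelets* are the discrete form of Alpert's basis [2]. Together with $V_{\bar J}$ they span $\mathbb R^n$. For such a wavelet $\psi$ put $c_\psi(v)=K_j^{-1/2}\sum_iv_i\psi_i$.

The estimator $\hat\theta$ keeps $\Pi_{\bar J}z$ and applies $\mathrm{Thr}_{\sigma_j}$ to the vector of level-$j$ coefficients $c_\psi(z)$, for each $j$. It then inverts the transform.

**Theorem 2.** *Let $\mathcal F$ have type $(\beta,p,L,M)$ with noncritical indices. Let $\sigma\ge0$ and $1/n\le\epsilon\le\epsilon_0$, and put*
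$$U=\Gamma+S+\sigma\epsilon+\sigma/\sqrt n .$$
*If $U<M$, then for all $\theta\in\mathcal F$ and all $(Q_i)$, $\|\hat\theta-\theta\|_q\lesssim U$ with probability at least $0.9$. The same holds for $\epsilon=0$, with $z=y$ and $S=0$. For critical indices these bounds hold with an extra factor $\log n$.*

If $U\ge M$, the estimator $0$ has error at most $M$, and Theorem 4 shows that the data cannot improve on this order. Our statements about adaptation to $M$ refer to the nontrivial case $U<M$. Clipping $\hat\theta$ to $[-M,M]$ covers both cases.

### 4.2 Post-processing by least squares on a net

For $q=2$ the two critical relations coincide. In that case the factor $\log n$ can be removed for convex classes whose amplitude is not too large.

**Theorem 3.** *Let $q=2$ and $s=0$. Let $\mathcal F$ be convex of type $(\beta,p,L,M)$ with $M\le L\sqrt{n/\log_2n}$. Then for $\sigma\ge0$ and $1/n\le\epsilon\le\epsilon_0$,*
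$$R(\sigma,\epsilon)\lesssim R(\sigma,0)+\min\{\sigma\epsilon,M\}+S .$$

## 5 Minimax lower bounds

**Theorem 4.** *Let $\mathcal F$ have type $(\beta,p,L,M)$, with any indices. For $\sigma\ge0$ and $1/n\le\epsilon\le\epsilon_0$,*
$$R(0,\epsilon)\gtrsim S,\qquad R(\sigma,0)\gtrsim\Gamma+\min\{\sigma/\sqrt n,M\},$$
$$R(\sigma,\epsilon)\gtrsim R(\sigma,0)+\min\{\sigma\epsilon,M\}+R(0,\epsilon).$$

Combining Theorems 2–4 gives the main result.

**Theorem 5.** *Let $\mathcal F$ have type $(\beta,p,L,M)$, let $\sigma\ge0$ and $1/n\le\epsilon\le\epsilon_0$. If the indices are noncritical, then (1) holds, with*
$$R(0,\epsilon)\asymp S,\qquad R(\sigma,0)\asymp\Gamma+\min\{\sigma/\sqrt n,M\}.$$
*Under the assumptions of Theorem 3, (1) holds and $R(0,\epsilon)\asymp S$.*

**Remark 2.** No estimator adapts to both $L$ and $\epsilon$. Take $\sigma=0$ and the Nikolskii balls in (a) with $p=M=\infty$. If $\theta=0$, $\epsilon=\epsilon_0$ and each $Q_i$ is a point mass at $1$, then $y$ is the indicator of the outliers. An estimator that is rate optimal for all $L>0$ must return $0$ with probability at least $0.9$. But the same $y$ is a legitimate signal when $L\asymp n^{\beta/d}$. There the minimax error at $\epsilon=1/n$ is of order $n^{-1/q}$, far below $\|y\|_q$. Liu and Gao [18] found a related obstruction in density estimation.

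## 6 Consequences

**Corollary 1** (phase transition). *Let $q=2$ and $M=\infty$, and fix $L,\sigma>0$. The following hold uniformly over $1/n\le\epsilon\le\epsilon_0$, with constants that may depend on $L$ and $\sigma$.*

- *If $s>0$, then $R(\sigma,\epsilon)\asymp n^{-\beta/(2\beta+d)}+\epsilon+n^{-s}$.*
- *If $s\le0$, then $R(\sigma,\epsilon)\gtrsim1$, although $R(\sigma,0)\to0$.*

*In particular, the two-term rate holds for all such $\epsilon$ if and only if (3) holds.*

For example, take planar functions with gradient in $L_p$. The two-term rate holds exactly when $p\ge4/3$. For $1<p<4/3$, one expected outlier changes the exponent. At $p=1$ it destroys consistency.

**Corollary 2** (images). *Let $q=2$, and let $\mathcal F$ consist of the pixel averages of functions $f:[0,1]^2\to[-1,1]$ with total variation at most $1$. For $\sigma\ge0$ and $1/n\le\epsilon\le\epsilon_0$,*
$$R(\sigma,\epsilon)^2\asymp R(\sigma,0)^2+\min\{\sigma^2\epsilon^2,1\}+\min\Big\{\epsilon,\sqrt{\frac{\log n}{n\log(1/\epsilon)}}\Big\}.$$

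For $\sigma\le1$, Theorem 2 bounds the first term by $\sigma n^{-1/2}$ times a power of $\log n$. Up to logarithms, outliers of density $n^{-1/2}$ are therefore as harmful as Gaussian noise whose level equals the whole intensity range.

**Remark 3.** The loss in [12] is integrated over $[0,1]^d$. That loss contains a discretization error even when $\sigma=\epsilon=0$, which is why we work on the grid. For the classes in (b), fit an element of $\mathcal P$ to $\hat\theta$ on each bin of a fixed side at least $\ell$. By the uniform approximation in Appendix A.7, the resulting function has $L_2$ error $\lesssim\|\hat\theta-\theta\|_2+Ln^{-\min\{s,\beta/d\}}$. For these classes $\min\{s,\beta/d\}>\beta/(2\beta+d)$. So for fixed $L$ and $\sigma$ we obtain the rate of [12] adaptively and in every dimension.

## A Proofs

Let $E$ be the set of outliers. It contains each point independently with probability $\epsilon$. Off $E$ we have $y=\theta+\sigma\xi$, where $\xi$ is standard Gaussian on the whole grid and independent of $E$. Let $\nu_j$ equal $\operatorname{avg}_B|\xi|$ on each level-$j$ bin $B$. Inequalities between vectors are coordinatewise. Norms of vectors of any length are normalized by that length.

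### A.1 Useful Lemmas

**Lemma 1.** *Fix $\gamma\in(0,1)$. Let $B$ be a bin whose side exceeds a constant, and let $A\subset B$ have $|A|\ge\gamma|B|$. Then for $P\in\mathcal P$ and any vector $v$,*
$$\max_B|P|\lesssim\operatorname{avg}_A|P|,\qquad\max_B|P_Av|\lesssim\operatorname{avg}_A|v| .$$
*With $A=B$ both bounds hold for every bin.*

*Proof.* Rescale $B$ to the unit cube and normalize $\sup_{[0,1]^d}|P|=1$. These polynomials form a compact set, and each has a null zero set. So there is $\eta>0$ such that $\{|P|\le2\eta\}$ has volume at most $\gamma/2$ for all of them.

They are also uniformly Lipschitz. Hence, for large bins, the cell of any grid point with $|P|\le\eta$ lies in that set. At least half the points of $A$ therefore have $|P|>\eta$, which gives the first bound. For bins of bounded size and $A=B$ it is trivial.

For $P=P_Av$, we have $\max_B|P|^2\lesssim\operatorname{avg}_AP^2=\operatorname{avg}_A(Pv)\le\max_B|P|\cdot\operatorname{avg}_A|v|$. ∎

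Thus $\Pi_j$ is bounded in every $\|\cdot\|_p$. For $\theta\in\mathcal F$ this gives
$$\|\omega_j\|_p\lesssim A_j,\qquad\|\omega_j\|_\infty\lesssim M. \tag{5}$$
For any $\theta$, applying $\Pi_j$ and $I-\Pi_j$ to $\theta-\Pi_{j+1}\theta$ gives
$$|\Pi_j\theta-\Pi_{j+1}\theta|\lesssim\omega_{j+1},\qquad\omega_j\lesssim\omega_{j+1}. \tag{6}$$

**Lemma 2.** *Suppose $\delta=\delta^*$ outside at most $u_jn_j$ level-$j$ bins, and $|\delta^*|\le w$, where $w$ is constant on level-$j$ bins. Then $\|\mathrm{Trim}_j(\delta)-\delta^*\|_q\le3\|w\|_{q,u_j}$.*

*Proof.* Let $\mathcal T$ be the trimmed bins and $\mathcal X$ the bins where $\delta\ne\delta^*$. The error is at most $w$ on $\mathcal T$, at most $|\delta|+w$ on $\mathcal X\setminus\mathcal T$, and zero elsewhere. Since $|\mathcal X|\le|\mathcal T|$, there is an injection $B\mapsto B'$ from $\mathcal X\setminus\mathcal T$ into $\mathcal T\setminus\mathcal X$. It satisfies $\max_B|\delta|\le\max_{B'}|\delta|=\max_{B'}|\delta^*|\le w|_{B'}$. So each of the three contributions has norm at most $\|w\|_{q,u_j}$. ∎

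We will use the scalar inequality
$$|\mathrm{soft}_\mu(c+\eta)-c|\le\min\{|c|,2\mu\}+(|\eta|-\mu)_+ . \tag{7}$$
If $|\eta|\le\mu$, then $\mathrm{soft}_\mu(c+\eta)$ lies between $0$ and $c$, and within $2\mu$ of $c$. The general case follows because $\mathrm{soft}_\mu$ is 1-Lipschitz.

**Lemma 3.** *Let $\eta\in\mathbb R^m$ satisfy $\mathbb P(|\eta_i|>\varsigma b)\le2e^{-cb^2}$ for all $b>0$, and suppose its coordinates split into independent groups of bounded size. If $\kappa$ is large enough, there are a random variable $W$ with $\mathbf EW^4\lesssim1$ and an event $Z$ with $\mathbb P(Z)\lesssim1/m$ such that the following holds. For every $x\in\mathbb R^m$ and $t\ge1$ there is $0\le\mu\lesssim\varsigma\sqrt t$ with*
$$\|\mathrm{Thr}_\varsigma(x)-\mathrm{soft}_\mu(x)\|_q+\|(|\eta|-\mu)_+\|_q\le\varsigma W(e^{-t}+\pi^2+1_Z).$$
*Here $\pi$ is the fraction of coordinates with $|x_i-\eta_i|>\varsigma$.*

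*Proof.* Put $r^*=\lceil qt\rceil$ and $\mu=\mu_{\hat r\wedge r^*}$. For $r^*\le r<\hat r$, the vectors $\mathrm{soft}_{\mu_r}(x)$ and $\mathrm{soft}_{\mu_{r+1}}(x)$ differ by at most $\kappa\varsigma$, on a fraction less than $e^{-r}$ of the coordinates. So the first term is at most $\kappa\varsigma\sum_{r\ge r^*}e^{-r/q}\lesssim\varsigma e^{-t}$.

For large $\kappa\ge2$, the $L_{4q}$ norm of $(|\eta_i|-\mu_r)_+$ is $\lesssim\varsigma e^{-3r}$, and $\mathbb P(|\eta_i|>\mu_r/2)\le e^{-3r}/4$. Hence
$$W_0=\varsigma^{-1}\sum_{r\ge1}e^{2r}\|(|\eta|-\mu_r)_+\|_q$$
has $\mathbf EW_0^4\lesssim1$. The second term is at most $\varsigma W_0(e^{-2\hat r}+e^{-2r^*})$.

Let $Z$ be the event that, for some $r$, a fraction at least $e^{-r}/2$ of the $|\eta_i|$ exceed $\mu_r/2$. For a given $r$, this fraction has mean at most $e^{-r}/4$ and variance $\lesssim e^{-3r}/m$. Chebyshev's inequality and a sum over $r$ give $\mathbb P(Z)\lesssim1/m$. Off $Z$, the definition of $\hat r$ gives $e^{-\hat r}\le e^{-\hat r}/2+\pi$, so $e^{-2\hat r}\le4\pi^2$. Take $W=C(1+W_0)$. ∎

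**Lemma 4.** *If $w$ is constant on level-$j$ bins, $\|w\|_p\le A_j$ and $\|w\|_\infty\le m$, then $\|w\|_{q,u}\le\Psi_j(m,u)$. Moreover, for $u\ge1/n_j$,*
$$\Psi_j(m,u)=\max_{1/n_j\le u'\le u}(u')^{1/q}\min\{m,A_j(u')^{-1/p}\}.$$

*Proof.* The bound $mu^{1/q}$ is clear. For $p\ge q$, the other bound is Hölder's inequality. For $p<q$, use $\|w\|_q\le\|w\|_\infty^{1-p/q}\|w\|_p^{p/q}$ and $\|w\|_\infty\le\min\{m,n_j^{1/p}A_j\}$.

The function being maximized is nondecreasing if $p\ge q$. If $p<q$, it increases up to $u'=(A_j/m)^p$ and then decreases. The three entries in $\Psi_j$ correspond to this point lying above, inside or below $[1/n_j,u]$. ∎

Note that $\Psi_j(m,u)$ is nondecreasing in $m$ and $u$. It changes by a bounded factor when $m$ or $u$ does, or when $j$ changes by a constant.

**Lemma 5.** *Let $1/n\le\epsilon\le\epsilon_0$. For noncritical indices, or under the assumptions of Theorem 3, $\sum_{j\text{ admissible}}\Psi_j(M,\epsilon^{K_j})\lesssim S$. For noncritical indices with $\Gamma<M$, also $\sum_j\Gamma_j\lesssim\Gamma$. Both bounds always hold with an extra factor $\log n$.*

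*Proof.* The last claim holds because there are $O(\log n)$ levels.

Call a positive sequence *geometric* if, for a constant $r>1$, either $x_{j+i}\gtrsim r^ix_j$ for all $i,j\ge0$, or $x_{j+i}\lesssim r^{-i}x_j$ for all $i,j\ge0$. The minimum of boundedly many geometric sequences has sum at most a constant times its maximum. To see this, group the indices by which sequence attains the minimum. Each group sums to at most a constant times its first or last term.

Since $\epsilon<1/2$, the sequences $\epsilon^{K_j/q}$ and, for $p>q$, $A_j\epsilon^{K_j(1/q-1/p)}$ are geometric. So are $A_j$ and its positive powers. So is $A_jn_j^{1/p-1/q}=Ln_j^{-s}$ when $s\ne0$. This proves the first claim for noncritical indices.

Admissible levels have $K_j\le\log_2n$. Under the assumptions of Theorem 3 they therefore satisfy $M\le Ln_j^{1/2}=A_jn_j^{1/p}$. The third entry of $\Psi_j$ is then at least the second and can be dropped, so the same argument applies.

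For the second claim we may assume $\sigma>0$. The factor $\log(e+\sigma_j/A_j)$ is nonincreasing and falls by at most a factor $C(1+i)$ over $i$ levels. So $\lambda_j$ is geometric, and so is $\lambda_j^{1-p/q}A_j^{p/q}$ when $p<q$ and $p(2\beta+d)\ne qd$. The only remaining entry in the minimum defining $\Gamma_j$ is the constant $M$. It is never attained when $\Gamma<M$. ∎

**Lemma 6.** *Let $T$ fix $V_{\bar J}$ and multiply each wavelet by a number in $[0,1]$. Then $\|Tv\|_q\lesssim\|v\|_q$, uniformly in these numbers.*

*Proof.* This is the Calderón–Zygmund argument. $T$ is a self-adjoint contraction for $\|\cdot\|_2$. By Marcinkiewicz interpolation and duality, it suffices to show that $|Tv|>t$ on a fraction $\lesssim\|v\|_1/t$ of the grid. We may assume $t>\|v\|_1$.

Take the maximal bins $B$ with $\operatorname{avg}_B|v|>t$. They cover a fraction at most $\|v\|_1/t$, and each has $\operatorname{avg}_B|v|\le2^dt$. Let $b=\sum_B(v-P_Bv)1_B$. Each summand is a combination of wavelets supported in $B$, so $Tb$ vanishes off these bins. By Lemma 1, $|v-b|\lesssim t$ and $\|v-b\|_1\lesssim\|v\|_1$. Hence $\|T(v-b)\|_2^2\lesssim t\|v\|_1$, and Chebyshev's inequality finishes the proof. ∎

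### A.2 Proof of Theorem 1

*Choice of $j_0$.* Call a bin *bad* if more than a fraction $a_1$ of its points lie in $E$, and *good* otherwise. By Chernoff's bound, a level-$j$ bin is bad with probability at most $\exp(-K_j\,\mathrm{KL}(a_1\|\epsilon))$. This is at most $\epsilon^{c_1K_j}$ for a constant $c_1>0$, because $\mathrm{KL}(a_1\|\epsilon)/\log(1/\epsilon)$ is positive and continuous on $(0,\epsilon_0]$ and tends to $a_1$ at $0$.

Choose $j_0$ so that $c_1K_{j_0}\ge2\alpha$ and Lemma 1 applies with $\gamma=1-2a_2$. A bin of level $j\ge j_0$ is then bad with probability at most $u_j^2$.

*Running time.* A base fit takes constant time. Since $u_j\le2^{-K_{j-j_0}}$, we have $K_J\lesssim\log n$. A least quantile fit is a Chebyshev fit on some subset, which is a linear program in $(P,t)$. Its feasible set contains no line, by Lemma 1. So an optimum is found by trying all choices of $\dim\mathcal P+1$ active constraints, in time polynomial in $K_j$. Trimming and thresholding need only sorting.

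*Step 1: few bins are tainted.* For $j_0\le j<J$, call a level-$j$ bin *tainted* if it or its parent is bad. Call a point tainted if it lies in $E$ or in a bad base bin. These events have probability at most $2u_j^2$ and $2\epsilon$ respectively.

Let $\Omega$ be the event that the tainted fraction is at most $u_j$ for each $j\in\{0\}\cup[j_0,J)$, and that no level-$J$ bin is bad. By Markov's inequality, $n_Ju_J<1$ and $\alpha\ge12$,
$$\mathbb P(\Omega^c)\le0.01+\sum_{j\ge j_0}2u_j\le0.02 .$$

*Step 2: accuracy on good bins.* By its definition, $\mathcal M_B$ is odd and satisfies $\mathcal M_B(v+P)=\mathcal M_B(v)+P$ for $P\in\mathcal P$. By Lemma 1,
$$|\mathcal M_B(v)-\mathcal M_B(v')|\lesssim\operatorname{avg}_B|v-v'|. \tag{8}$$
If $B$ is good, either $X$ or $X'$ may be taken equal to $E\cap B$. So the min–max and the max–min each lie between two least squares fits that use no point of $E$. Hence
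$$|\mathcal M_B(v)|\lesssim\operatorname{avg}_B|v1_{E^c}| . \tag{9}$$

We claim that on good bins of each level $j\ge j_0$,
$$|g_j-\Pi_j\theta|\lesssim\omega_j+\sigma\nu_j . \tag{10}$$
For $j=j_0$, apply (9) to $y-\Pi_{j_0}\theta$. For $j>j_0$, put $t=(\omega_j+\sigma\nu_j)/(a_2-a_1)$. By Markov's inequality, $|y-\Pi_j\theta|>t$ at no more than $a_2K_j$ points of the bin, outliers included. By optimality the same is true of $|y-g_j|$. So $|g_j-\Pi_j\theta|\le2t$ on a fraction at least $1-2a_2$ of the bin, and Lemma 1 gives (10).

Let $g_j^*$ equal $g_j$ on good bins and $\Pi_j\theta$ on bad ones. By (6), (10) and $\nu_j\le2^d\nu_{j+1}$,
$$|g_j^*-g_{j+1}^*|\lesssim\omega_{j+1}+\sigma\nu_{j+1}.$$
This difference equals $g_j-g_{j+1}$ on untainted bins. On $\Omega$ we also have $g_J=g_J^*$. Lemma 2 and telescoping therefore give, on $\Omega$,
$$\Big\|g_J+\sum_{j=j_0}^{J-1}\mathrm{Trim}_j(g_j-g_{j+1})-g_{j_0}^*\Big\|_q\lesssim\sum_{j=j_0}^{J-1}\big(\|\omega_{j+1}\|_{q,u_j}+\sigma\|\nu_{j+1}\|_{q,u_j}\big). \tag{11}$$
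By Hölder's and Jensen's inequalities, $\|\nu_{j+1}\|_{q,u_j}\le u_j^{1/(2q)}\|\xi\|_{2q}$. Also $\sum_{j\ge j_0}u_j^{1/(2q)}\le2\epsilon$. So the noise terms in (11) sum to $O(\sigma\epsilon)$ with probability at least $0.99$.

*Step 3: the noise $\zeta$.* Let $\zeta'$ equal $\mathcal M_B(y-\theta)$ on good base bins and $0$ on bad ones. Its restrictions to base bins are independent, and $|\zeta'|\lesssim\sigma\nu_{j_0}$ by (9).

Given $E\cap B=\emptyset$, we have $\zeta'=\mathcal M_B(\sigma\xi)$ on $B$, which has mean zero because $\mathcal M_B$ is odd. The complementary event is independent of $\xi$ and has probability at most $K_{j_0}\epsilon$. Therefore $|\mathbf E\zeta'|\lesssim\sigma\epsilon$.

Put $\zeta=\zeta'-\mathbf E\zeta'$. On a base bin, $\sum_{i\in B}v_i\zeta_i$ is centered and bounded by $C\sigma(1+\nu_{j_0})(\sum_{i\in B}v_i^2)^{1/2}$. It is thus sub-Gaussian, and independence gives claim 1.

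*Step 4: the finest scale.* Put $\rho=\theta+\zeta'-g_{j_0}^*$. On a good base bin,
$$g_{j_0}=\Pi_{j_0}\theta+\mathcal M_B\big((y-\theta)+(\theta-\Pi_{j_0}\theta)\big).$$
On a bad one, $\rho=\theta-\Pi_{j_0}\theta$. By (8) and $|\theta-\Pi_{j_0}\theta|\le K_{j_0}\omega_{j_0}$, we get $|\rho|\lesssim\omega_{j_0}$ everywhere.

Let $x=y-g_{j_0}$ and $\eta=\sigma\xi-\zeta'$. At untainted points $x=\rho+\eta$. Let $\delta^*$ equal $\mathrm{Thr}_\sigma(x)$ at untainted points and $\rho$ elsewhere. On $\Omega$, Lemma 2 with $w=|\delta^*|$ gives
$$\|\mathrm{Trim}_0(\mathrm{Thr}_\sigma x)-\rho\|_q\lesssim\|\omega_{j_0}\|_{q,u_0}+\|\delta^*-\rho\|_q . \tag{12}$$

If $\sigma=0$, then $\delta^*=\rho$. Otherwise apply Lemma 3 to $\eta$, which satisfies $|\eta|\lesssim\sigma\nu_{j_0}$. With probability at least $0.98$, $W\lesssim1$ and $Z$ does not occur. On $\Omega$,
$$\sigma\pi\le\sigma u_0+\big\||\rho|\wedge\sigma\big\|_1\lesssim\sigma\epsilon+\|\omega_{j_0}\wedge\sigma\|_q .$$
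So Lemma 3 and (7) give, for all $t\ge1$,
$$\|\delta^*-\rho\|_q\lesssim\|\omega_{j_0}\wedge\sigma\sqrt t\|_q+\sigma e^{-t}+\sigma\epsilon. \tag{13}$$

Since $g_{j_0}^*+\rho=\theta+\zeta+\mathbf E\zeta'$, the bounds (11)–(13) prove (4). The failure probabilities total at most $0.05$. ∎

### A.3 Proof of Theorem 2

Lemma 4 gives $\Gamma_j\ge\min\{M,\lambda_j,A_j\}$. Since $\Gamma<M$, it follows that
$$\sigma_j\wedge A_j\le\Gamma_j . \tag{14}$$
For $t_j=\log(e+\sigma_j/A_j)$ we have $\sigma_j\sqrt{t_j}=\lambda_j$ and $\sigma_je^{-t_j}\le\sigma_j\wedge A_j$.

*The preprocessing error.* We bound the terms of (4) using (5) and Lemma 4. First, $\|\omega_{j_0}\|_{q,u_0}\lesssim\Psi_0(M,\epsilon)$, and level $0$ is admissible.

For $j_0\le j<J$ we have $u_j\le\epsilon^{K_{j-j_0}}$ and $n_ju_j\ge1$. So level $j-j_0$ is admissible, and
$$\|\omega_{j+1}\|_{q,u_j}\lesssim\Psi_{j-j_0}(M,\epsilon^{K_{j-j_0}}).$$
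With $t=t_0$, the last term of (4) is $\lesssim\Gamma_0$ by (14). Lemma 5 now shows that with probability at least $0.95$,
$$\|e\|_q\le\Delta:=C(\sigma\epsilon+S+\Gamma_0). \tag{15}$$
If $\sigma=0$, then $\hat\theta=z$ and we are done. If $\epsilon=0$ and $z=y$, we continue with $\zeta=\sigma\xi$ and $e=0$.

*The thresholding error.* Each bin carries boundedly many wavelets, and by Lemma 1 those of level $j$ satisfy $|\psi|\lesssim K_j^{-1/2}$. Hence $|c_\psi(\theta)|\lesssim\omega_j$ and $|c_\psi(e)|\lesssim\operatorname{avg}_B|e|$ on the bin $B$ of $\psi$. Also, the norm of a combination of level-$j$ wavelets is at most a constant times the norm of its coefficient vector $(c_\psi)$.

At each level that has wavelets, apply Lemma 3 with $x=(c_\psi(z))$, $\eta=(c_\psi(\zeta))$, $\varsigma=\sigma_j$ and $t=t_j$. Its hypotheses follow from claim 1 of Theorem 1. It gives $W_j$, $Z_j$ and a threshold $\mu\lesssim\lambda_j$. On the event (15), Markov's inequality gives $\pi\lesssim\min\{1,(A_j+\Delta)/\sigma_j\}$. By (14),
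$$\sigma_j(e^{-t_j}+\pi^2)\lesssim\Gamma_j+\min\{\sigma_j,\Delta^2/\sigma_j\}.$$

Since $\mathrm{soft}_\mu$ is nondecreasing and 1-Lipschitz,
$$\mathrm{soft}_\mu(c_\psi(z))=\mathrm{soft}_\mu\big(c_\psi(\theta)+c_\psi(\zeta)\big)+b_\psi c_\psi(e)\quad\text{for some }b_\psi\in[0,1].$$
By Lemma 6, the terms $b_\psi c_\psi(e)$ of all levels, together with $\Pi_{\bar J}e$, contribute $O(\Delta)$ to the error. For the first term use (7). By (5) and Lemma 4, the vector of the $\min\{|c_\psi(\theta)|,2\mu\}$ has norm $\lesssim\Gamma_j$. Therefore, on the event (15),
$$\|\hat\theta-\theta\|_q\lesssim\Delta+\|\Pi_{\bar J}\zeta\|_q+\sum_j(1+W_j)\Big(\Gamma_j+\min\Big\{\sigma_j,\frac{\Delta^2}{\sigma_j}\Big\}+\sigma_j1_{Z_j}\Big).$$

We bound the expectation of the right side using three facts:

- $\mathbf E\|\Pi_{\bar J}\zeta\|_q\lesssim\sigma/\sqrt n$, by Lemma 1 and because $V_{\bar J}$ has bounded dimension;
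- $\sum_j\min\{\sigma_j,\Delta^2/\sigma_j\}\lesssim\Delta$, because $\sigma_j$ is geometric;
- $\sigma_j\mathbf E[(1+W_j)1_{Z_j}]\lesssim\sigma_jn_j^{-3/4}=\sigma n^{-1/2}n_j^{-1/4}$ by Hölder's inequality, and these terms sum to $O(\sigma/\sqrt n)$.

The expectation is thus $\lesssim\Delta+\sigma/\sqrt n+\sum_j\Gamma_j$, which is $\lesssim U$ by Lemma 5. Markov's inequality at level $0.05$ completes the proof. For critical indices, use the last claim of Lemma 5 instead. The wavelet step takes $n\,\mathrm{polylog}(n)$ operations. ∎

### A.4 Proof of Theorem 3

We use Theorem 4, whose proof is independent of this one. If $U\ge M$, the estimator $0$ suffices. Otherwise (15) holds, by the case of Lemma 5 that covers Theorem 3. If $\sigma=0$, use $z$ itself. So let $\sigma>0$ and $r=R(\sigma,0)+\sigma/\sqrt n$. By Theorem 4 it is enough to attain error $O(r+\Delta)$. The entropy argument below is standard [23].

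A $3r$-separated subset of $\mathcal F$ can be decoded from clean data with probability at least $0.9$. If it lies in a ball of radius $12r$, Fano's inequality bounds its log-cardinality by $H=Cnr^2/\sigma^2$. By convexity we may shrink any larger ball centered in $\mathcal F$ towards its center. So the part of $\mathcal F$ in such a ball of radius $b\ge12r$ is covered by $e^H$ balls of radius $b/4$ centered in $\mathcal F$. Iterating, the part in a ball of radius $3r\cdot4^i$ is covered by $e^{iH}$ balls of radius $3r$.

Let $\mathcal G$ be a maximal $7r$-separated subset of $\mathcal F$. Let $\theta_0$ and $\tilde\theta$ be its points nearest to $\theta$ and to $z$. Write $\langle\cdot,\cdot\rangle$ for the normalized inner product. For a fixed $v$,
$$\mathbb P\big(\langle\zeta,v\rangle>\|v\|_2^2/4\big)\le\exp(-cn\|v\|_2^2/\sigma^2).$$
At most $e^{iH}$ vectors $v\in\mathcal G-\theta_0$ have norm at most $3r\cdot4^i$, and $nr^2\ge\sigma^2$. A union bound shows that, with probability at least $0.95$, $\langle\zeta,v\rangle\le\|v\|_2^2/4$ for all $v\in\mathcal G-\theta_0$ with $\|v\|_2\ge Cr$.

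For $v=\tilde\theta-\theta_0$, the choice of $\tilde\theta$ gives
$$\|v\|_2^2\le2\langle z-\theta_0,v\rangle\le2\langle\zeta,v\rangle+2(\Delta+7r)\|v\|_2 .$$
Hence $\|\tilde\theta-\theta\|_2\lesssim r+\Delta$ with probability at least $0.9$. ∎

### A.5 Proof of Theorem 4

*A common construction.* Fix a level $j$, a number $u\in[1/n_j,1]$, and $0<t\le c_*\min\{M,A_ju^{-1/p}\}$. Form $m=\lfloor un_j\rfloor\ge un_j/2$ disjoint groups of level-$j$ bins, each with $g=\lfloor n_j/m\rfloor\ge1/(2u)$ bins.

Independently for each group, toss a fair coin. On heads, place $t\varphi_B$ on one uniformly chosen bin of the group. On tails, place nothing. The resulting $\theta$ lies in $\mathcal F$.

Suppose that in each group the law of the data given heads has $\chi^2$ divergence at most $2$ from the law given tails. Their total variation distance is then at most $1/\sqrt2$. The groups are independent, so any guess of a given coin is wrong with probability at least $0.146$. It follows that at least $0.04m$ guesses are wrong with probability greater than $0.1$.

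Each bump has norm at least $b=c_*tn_j^{-1/q}$. Given an estimator, guess heads when its restriction to the group has norm at least $b/2$. Each wrong guess adds at least $(b/2)^q$ to $\|\hat\theta-\theta\|_q^q$. So the minimax error is $\gtrsim u^{1/q}t$.

*Outliers only.* Let $\sigma=0$, let $j$ be admissible, and let $u\le\epsilon^{K_j}$. For $i\in B$, let $Q_i$ be the point mass at $t\varphi_B(i)$. The data in a group are then a fixed function of $E$ on tails, and the same function of $E\cup B$ on heads, where $B$ is the chosen bin.

The likelihood ratio of these two random sets is $(g\epsilon^{K_j})^{-1}\sum_B1\{B\subset E\}$. Its variance is $(\epsilon^{-K_j}-1)/g\le2$. Take $t$ as large as allowed and maximize over $u$ and $j$. Lemma 4 gives $R(0,\epsilon)\gtrsim S$.

*Gaussian noise only.* Let $\epsilon=0$ and $\sigma>0$. By Lemma 4, $\Gamma_j=u^{1/q}h$ for some $u\in[1/n_j,1]$, where $h=\min\{M,\lambda_j,A_ju^{-1/p}\}$. If $h>\sigma_j$, then $\sigma_j/A_j\le1/u$. So in all cases
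$$h^2\le\sigma_j^2\log(e+1/u)\le2\sigma_j^2\log(1+1/u).$$
Take $t=c_*h$. The bumps have disjoint supports, so the $\chi^2$ divergence is at most $(e^{t^2/\sigma_j^2}-1)/g\le1/(ug)\le2$. Hence $R(\sigma,0)\gtrsim\Gamma$. Testing between the constants $0$ and $c_*\min\{\sigma/\sqrt n,M\}$ gives the other term.

*Both kinds of noise.* Taking $Q_i=\mathcal N(\theta_i,\sigma^2)$ shows that $R(\sigma,\epsilon)\ge R(\sigma,0)$. Adding Gaussian noise to noiseless data shows that $R(\sigma,\epsilon)\ge R(0,\epsilon)$.

The remaining term comes from the argument of [6]. Let $\sigma>0$ and $t=c_*\min\{\sigma\epsilon,M\}$. The densities $f_0,f_1$ of $\mathcal N(0,\sigma^2)$ and $\mathcal N(t,\sigma^2)$ are within total variation distance $\epsilon$. So $(1-\epsilon)\max\{f_0,f_1\}$ has mass at most one. Any probability law above it is an $\epsilon$-contamination of both. The constant signals $0$ and $t$ can therefore produce identically distributed data, and $R(\sigma,\epsilon)\ge t/2$. ∎

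### A.6 Proofs of (2) and the corollaries

Every admissible level has $K_j\le k$. Level $0$ is admissible, and so is every level with $K_j\le k/2$.

For $M=\infty$ and $p>q$, the sequence $A_j\epsilon^{K_j(1/q-1/p)}$ is at most a constant times its first term. For $M=\infty$ and $p\le q$, we have $\Psi_j(\infty,\epsilon^{K_j})=L(K_j/n)^s$. With Theorem 5 this gives (2). It also shows that $S\ge L$ when $s\le0$.

*Corollary 1.* Let $s>0$, which for $q=2$ means $p(2\beta+d)>2d$. Up to constants, $\Gamma_j$ is largest at the level where $\sigma_j\asymp A_j$. Indeed, at coarser levels it is $\lesssim\sigma_j$. At finer levels it is bounded by the increasing geometric sequence $A_j$ (if $p\ge2$) or $\lambda_j^{1-p/2}A_j^{p/2}$ (if $p<2$). So $\Gamma\asymp n^{-\beta/(2\beta+d)}$.

If $p>2$, both $S$ and $n^{-s}$ are $\lesssim n^{-\beta/d}$, which is negligible. If $p\le2$, then $(k/n)^s+\epsilon\asymp n^{-s}+\epsilon$. This is because either $\epsilon\le n^{-s/2}$ and $k\le2/s$, or $\epsilon>n^{-s/2}\gtrsim(k/n)^s$.

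Now let $s\le0$, so that $p<2$. Theorem 4 gives $R(\sigma,\epsilon)\gtrsim L$. On the other hand $\Gamma_j\le\lambda_j^{1-p/2}A_j^{p/2}\lesssim n^{-\beta p/(2d)}\log n$, so $R(\sigma,0)\to0$ by Theorem 2. Finally, (3) is the inequality $s\ge\beta/(2\beta+d)$. ∎

*Corollary 2.* The assumptions of Theorem 3 hold, and $\Psi_j(1,\epsilon^{K_j})^2=\min\{\epsilon^{K_j},\sqrt{K_j/n}\}$. So $S^2\le\min\{\epsilon,\sqrt{k/n}\}$.

For the reverse bound, take the largest $K_j\le\max\{1,k/4\}$. If $K_j=1$, then $k<16$ and the bound follows. Otherwise $K_j\asymp k$ and $\epsilon^{K_j}\ge n^{-1/4}\ge\sqrt{K_j/n}$. ∎

### A.7 The examples satisfy Definition 1

Let $w=2^j/N$ be the side of the cubes that correspond to level-$j$ bins.

*Approximation.* We use three standard facts about approximation by elements of $\mathcal P$ on these cubes.

- There is a piecewise polynomial within $C\sup_{|h|\le w}\|\Delta_h^\ell f\|_{L_p}$ of $f$ in $L_p$. This is Whitney's inequality summed over the cubes [8]. For every class in (a), the bound is $O(Lw^\beta)$.
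- For Hölder functions, Taylor's theorem gives uniform error $O(Lw^\beta)$.
- For $\beta p>d$, the Sobolev embedding gives uniform error $O(w^{\beta-d/p}\|D^\beta f\|_{L_p(I)})$ on a cube $I$.

Pixel averaging is a contraction from $L_p$ to $\|\cdot\|_p$ and maps $\mathcal P$ into $\mathcal P$. So the first fact handles (a). The other two handle (b), after summing $p$-th powers over the cubes.

*Richness.* Fix a smooth $\varphi$ supported in $(0,1)^d$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]^d$. Rescale it to each cube. In case (b), also translate it by half a pixel, so that the design points are cell centers. The resulting vectors $\varphi_B$ have averages bounded below.

Let $f$ be $t$ times a sum of such bumps over cubes of total volume at most $u$. Then $\|D^rf\|_{L_p}\lesssim tu^{1/p}w^{-r}$ for $0\le r\le\ell$. Hence
$$\|\Delta_h^\ell f\|_{L_p}\lesssim tu^{1/p}\min\{1,|h|/w\}^\ell\le tu^{1/p}(|h|/w)^\beta .$$
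The same derivative bounds show that the Sobolev, total variation or Hölder norm in question is $\lesssim tu^{1/p}w^{-\beta}$. So $f$ lies in the class when $t\le c_*\min\{M,A_ju^{-1/p}\}$ and $c_*$ is small. The required constant functions clearly belong to each class. ∎
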